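\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\vr}{\boldsymbol{r}}
\newcommand{\vs}{\boldsymbol{s}}
\newcommand{\vlam}{\boldsymbol{\lambda}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\arel}{\mathcal{A}_{\mathrm{rel}}}
\newcommand{\aabs}{\mathcal{A}_{\mathrm{abs}}}
\newcommand{\qrel}{\mathcal{Q}_{\mathrm{rel}}}
\newcommand{\qabs}{\mathcal{Q}_{\mathrm{abs}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{Majorization in Gaussian trace estimation:\\ sharp tail regions and an ordering at every tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\footnotesize
{\bf Abstract}: Hallman showed that majorization of spectra orders the tails of the Gaussian trace estimator outside a central region, whose size was left to conjecture. We give explicit and asymptotically sharp bounds on this region, for both semidefinite and indefinite matrices. The region is larger than conjectured. We then show that for the two-sided error nothing has to be excluded: a majorized spectrum has a smaller failure probability at every tolerance. This holds with four or more samples for semidefinite matrices, which is optimal, and with six or more for all symmetric matrices, where four do not suffice.
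\end{quote}

\section{Introduction}

For a real symmetric matrix $\mat A$ with eigenvalue vector $\vlam_{\mat A}$, and independent standard Gaussian vectors $\mat z_1,\dots,\mat z_m$, write
\[
\tr_m^G(\mat A):=\frac1m\sum_{j=1}^m\mat z_j^T\mat A\mat z_j,\qquad e_m(\mat A):=\tr_m^G(\mat A)-\tr(\mat A)
\]
for the Gaussian trace estimator and its error. The concentration inequalities of Cortinovis and Kressner \cite{CK} bound this error uniformly over each of the families
\begin{align*}
\arel(\mu)&:=\{\mat A\text{ positive semidefinite}:\ \|\mat A\|_2\le 1/\mu,\ \tr(\mat A)=1\},&&\mu\ge1,\\
\aabs(\lambda,\phi)&:=\{\mat A\text{ symmetric}:\ \|\mat A\|_2\le\lambda,\ \|\mat A\|_F=\phi\},&&0<\lambda\le\phi,
\end{align*}
in which the dimension is arbitrary. Hallman \cite{H} compared members of these families with one another. The main result of that paper uses an order $\preceq_F$ that we recall in Section \ref{sec:maj}.

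\begin{theorem}[\cite{H}, Thm.~4]\label{thm:H}
There is a cutoff $\hat x=\hat x(m,\lambda,\phi)$, defined as the supremum of the inflection points of a family of densities, such that if $\mat A,\mat B\in\aabs(\lambda,\phi)$ and $\vlam_{\mat A}\preceq_F\vlam_{\mat B}$, then
\[
\Pr(e_m(\mat A)\le x)\ge\Pr(e_m(\mat B)\le x)\qquad\text{for } |x|>\hat x.
\]
\end{theorem}

No upper bound on $\hat x$ is proved in \cite{H}, so the theorem cannot be applied at any specified tolerance. Its companion for $\arel(\mu)$ \cite[Thm.~2]{H} has cutoffs defined through modes, and their dependence on $\mu$ is likewise only conjectured. Our aim is to find the tolerances at which spectra can actually be compared.

\subsection{The tail}

We prove that the conclusion of Theorem \ref{thm:H} holds for
\begin{equation}\label{eq:introabs}
|x|\ge\frac{6\lambda}{m}+\sqrt{\frac{2\phi^2}{m}+\frac{4\lambda^2}{m^2}}.
\end{equation}
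For fixed $m$, this is the true cutoff up to $O(\lambda^3/\phi^2)$ as the stable rank $\phi^2/\lambda^2$ grows. On $\arel(\mu)$, lower tails are ordered below $1-2/(m\mu)$ and upper tails above $1+4/(m\mu)$. The first number is exact once $\mu>1+2/m$, and the second is exact up to $O(\mu^{-3/2})$. Thus the lower cutoff in \cite[Conj.~1]{H} is right, while the upper one and \cite[Conj.~2]{H} are false.

\subsection{The two-sided error}

Two distinct distributions with equal means cannot have their upper tails ordered everywhere, so one-sided comparisons need a cutoff. The failure probability $\Pr(|e_m(\mat A)|\ge\varepsilon)$ turns out not to need one. We show that if $\vlam_{\mat B}$ majorizes $\vlam_{\mat A}$, then
\begin{equation}\label{eq:introtwo}
\Pr(|e_m(\mat A)|\ge\varepsilon)\le\Pr(|e_m(\mat B)|\ge\varepsilon)\qquad\text{for every }\varepsilon>0,
\end{equation}
provided that $m\ge4$ and the matrices are semidefinite, or that $m\ge6$. No norm constraints are involved, and majorization can be weakened so that the traces may differ. Inequality \eqref{eq:introtwo} can fail when $m\le3$, and for indefinite matrices when $m=4$.

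\subsection{The extremal matrices}

Let $\mat A_{\mathrm{rel}}\in\arel(\mu)$ and $\mat A_{\mathrm{abs}}\in\aabs(\lambda,\phi)$ be positive semidefinite matrices whose nonzero eigenvalues, with at most one exception, equal the largest permitted value. These are the maximal elements found in \cite{H}. Comparisons with them hold on a larger region than comparisons of arbitrary pairs. As a result, Conjectures 3 and 4 of \cite{H} are true, although the conjectures that motivated them are not (Theorem \ref{thm:ext}).

\subsection{Related work}

One-sided majorization results for nonnegative Gamma sums begin with Bock, Diaconis, Huffer and Perlman \cite{BDHP}, whose cutoffs depend on the dimension. Building on \cite{SB,RSA}, Roosta-Khorasani and Sz\'ekely \cite{RS} obtained the dimension-free cutoffs $1-2/m$ and $1+1/m$, which do not improve with the effective rank. Yu \cite{Yu} proved that in the nonnegative case the two distribution functions cross exactly once when $m\ge2$. The crossing need not occur at the mean, so this does not give \eqref{eq:introtwo}. Zhang \cite{Z} recently proved Schur-convexity for another nonconvex functional of the semidefinite estimator, arising in differential privacy. The classical model for \eqref{eq:introtwo} is Proschan's peakedness theorem \cite{P}, which requires symmetric log-concave summands.

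Our interpolation formulas are those of \cite{SB,RS,H}. We also use Kwa\'snicki's theorem that Gamma convolutions are bell-shaped \cite{K}, and a form of the classical integral equation for infinitely divisible densities. That equation was used to study modes by Sato and Yamazato \cite{SY}; see \cite{KT} for the mode of a difference of two Gamma variables. The new ingredient is Lemma \ref{lem:shape}, which extracts exact identities from the equation at inflection points and at pairs of points with equal slope.

\section{Majorization}\label{sec:maj}

For nonnegative vectors, padded with zeros to a common length, $\vr\preceq_w\vs$ means that for each $k$ the $k$ largest entries of $\vr$ have sum no greater than the $k$ largest entries of $\vs$. We write $\vr\preceq\vs$ if the total sums also agree. For a real vector put $\vs^\pm:=\max(\pm\vs,0)$. Maxima and squares are taken entrywise.

\begin{definition}
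For real vectors $\vr$ and $\vs$,
\begin{itemize}
\item $\vr\preceq_F\vs$ if $(\vr^+)^2\preceq_w(\vs^+)^2$, $(\vs^-)^2\preceq_w(\vr^-)^2$ and $\|\vr\|_2=\|\vs\|_2$;
\item $\vr\preceq_\pm\vs$ if $\vr^+\preceq_w\vs^+$ and $\vr^-\preceq_w\vs^-$.
\end{itemize}
\end{definition}

The first order is Hallman's. The second is implied by ordinary majorization of real vectors, because $x\mapsto\max(\pm x,0)$ is convex \cite[5.A.1]{MOA}. We use all of these orders through summation by parts.

\begin{lemma}\label{lem:abel}
Let $y_1\ge\dots\ge y_n$, and suppose $d_1+\dots+d_k\ge0$ for all $k$. If $y_n=0$ or $\sum_i d_i=0$, then $\sum_i d_iy_i\ge0$.
\end{lemma}
\begin{proof}
The sum equals $y_n\sum_i d_i+\sum_{k<n}(y_k-y_{k+1})(d_1+\dots+d_k)$.
\end{proof}

\section{Gamma random variables}

We absorb the rate parameter into the weights. Fix $\alpha>0$, let $G_i\sim Gamma(\alpha,1)$ be independent, and set
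\[
Q_{\vs}:=\sum_i s_iG_i,\qquad Z_{\vs}:=Q_{\vs}-\E Q_{\vs},\qquad\text{so that }\var Q_{\vs}=\alpha\|\vs\|_2^2.
\]
Then $\tr_m^G(\mat A)$ has the law of $Q_{\vs}$ with $\alpha=m/2$ and $\vs=\frac2m\vlam_{\mat A}$. The matrix families become families of weight vectors of arbitrary length:
\begin{align*}
\qrel(\mu)&:=\{\vs\ge0:\ \|\vs\|_\infty\le1/\mu,\ \E Q_{\vs}=1\},\\
\qabs(\lambda,\phi)&:=\{\vs:\ \|\vs\|_\infty\le\lambda,\ \var Q_{\vs}=\phi^2\}.
\end{align*}
Throughout, $\psi,\psi'$ are standard exponential and $N$ is standard normal, all independent of each other and of everything else.

\subsection{Varying the weights}

A \emph{test function} is a smooth $\chi$ whose derivative has compact support. Given one, define for $j\ne k$
\[
\Psi(\vs):=\E\chi(Z_{\vs}),\qquad D_j:=\E\chi''(Z_{\vs}+s_j\psi),\qquad W_{jk}:=Z_{\vs}+s_j\psi+s_k\psi'.
\]
The next lemma restates the Laplace transform computations of \cite{RS,H}.

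\begin{lemma}\label{lem:deriv}
We have $\partial_j\Psi=\alpha s_jD_j$, and
\[
\partial_j\Psi-\partial_k\Psi=\alpha(s_j-s_k)\,\E\chi''(W_{jk}),\qquad D_j-D_k=(s_j-s_k)\,\E\chi'''(W_{jk}).
\]
\end{lemma}
\begin{proof}
We use $\E[G_jF(G_j)]=\alpha\E F(G_j+\psi)$ and
\begin{equation}\label{eq:exp}
\E F(y+s\psi)-F(y)=s\,\E F'(y+s\psi).
\end{equation}
Together they give $\partial_j\Psi=\E[(G_j-\alpha)\chi'(Z_{\vs})]=\alpha s_jD_j$. By \eqref{eq:exp} again, $D_j=\E\chi''(W_{jk})-s_k\E\chi'''(W_{jk})$, and likewise with $j$ and $k$ exchanged. Both formulas follow.
\end{proof}

\subsection{The shape of the density}

Consider the smoothed sum
\begin{equation}\label{eq:V}
V=\sigma N+\sum_{i=1}^n s_i(\Gamma_i-a_i),\qquad \sigma>0,\quad \Gamma_i\sim Gamma(a_i,1)\text{ independent}.
\end{equation}
Put $s_0=0$, $v_0=\sigma^2$, $v_i=a_is_i^2$ and $v=\sum_{i\ge0}v_i=\var V$. The density $f$ of $V$ is positive and real analytic, and all its derivatives decay rapidly.

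Kwa\'snicki \cite[Cor.~1.2]{K} proved the following. If an infinitely divisible density has a L\'evy density $\nu$ with $x\nu(x)$ and $x\nu(-x)$ completely monotone on $(0,\infty)$, then after convolution with any Gaussian its $\ell$th derivative changes sign exactly $\ell$ times. Here $x\nu(\pm x)=\sum_{\pm s_i>0}a_ie^{-x/|s_i|}$, so the theorem applies. Hence there are points $x_-<M<x_+$ such that $f'$ increases strictly on $(-\infty,x_-]$, decreases strictly on $[x_-,x_+]$, increases strictly on $[x_+,\infty)$, and vanishes only at the mode $M$.

\begin{lemma}\label{lem:shape}
Each of the following holds for some random variable $S$ with values in $\{0,s_1,\dots,s_n\}$, which may differ from part to part.
\begin{enumerate}
\item[(a)] $M=-\E S$.
\item[(b)] $v=\E[(x_++S)^2+S^2]$.
\item[(c)] Suppose $t>0$ and $f'(c-t)=f'(c+t)=-p<0$. Put $\Delta=f(c-t)-f(c+t)$ and $\theta=2tp/\Delta$. Then $0<\theta<1$ and
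\begin{equation}\label{eq:chord}
v=c^2+(1+\theta)\,\E[S^2+cS]+R,
\end{equation}
where
\[
R:=\frac1\Delta\int_{-t}^t\Big(cy-\frac{t^2-y^2}{2}\Big)|f'(c+y)|\,dy.
\]
\end{enumerate}
If $\sum_{s_i\ne0}a_i>2$, then in (a) and (b) we also have $\Pr(S=0)\to0$ as $\sigma\to0$.
\end{lemma}

The proof is in Appendix \ref{app:shape}. The three parts lead to the three comparison theorems of the next section.

\section{Majorization theorems}

\subsection{Relative error}

\begin{theorem}\label{thm:rel}
If $\vr,\vs\in\qrel(\mu)$ and $\vr\preceq\vs$, then
\begin{align*}
\Pr(Q_{\vr}\ge x)&\le\Pr(Q_{\vs}\ge x)\qquad\text{for }x\ge1+2/\mu,\\
\Pr(Q_{\vr}\le x)&\le\Pr(Q_{\vs}\le x)\qquad\text{for }x\le1-1/\mu.
\end{align*}
\end{theorem}

See Appendix \ref{app:one} for the proof.

\subsubsection{Sharpness}

Let $x_{\mathrm{up}}$ be the smallest number that can replace $1+2/\mu$ in Theorem \ref{thm:rel}, and $x_{\mathrm{low}}$ the largest that can replace $1-1/\mu$.

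\begin{theorem}\label{thm:relsharp}
Fix $\alpha>0$. If $\mu>1+\alpha$, then $x_{\mathrm{low}}=1-1/\mu$. As $\mu\to\infty$, $x_{\mathrm{up}}=1+2/\mu-O(\mu^{-3/2})$.
\end{theorem}

This is proved in Appendix \ref{app:sharp}. Conjecture 1 of \cite{H} asserts that the mode of $W_{jk}$ is at most $1/\mu$, which would give $x_{\mathrm{up}}\le1+1/\mu$. Three weights already refute it. Take $\alpha=1$ and, before normalization, $\vs=(1,1,\frac12)$. The density of $Q_{\vs}+\psi+\psi'$ has derivative $\frac13e^{-y}\big(4-(y-2)^3-12e^{-y}\big)$ for $y>0$. This is still positive at $y=\E Q_{\vs}+\|\vs\|_\infty=\frac72$.

\subsection{Absolute error}

\begin{theorem}\label{thm:abs}
If $\vr,\vs\in\qabs(\lambda,\phi)$ and $\vr\preceq_F\vs$, then
\[
\Pr(Z_{\vr}\le x)\ge\Pr(Z_{\vs}\le x)\qquad\text{for }|x|\ge3\lambda+\sqrt{\phi^2+\lambda^2}.
\]
\end{theorem}

The proof is also in Appendix \ref{app:one}.

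\subsubsection{Sharpness}

Let $x_{\mathrm{abs}}$ be the smallest cutoff for which Theorem \ref{thm:abs} is true.

\begin{theorem}\label{thm:abssharp}
Fix $\alpha>0$. As $\phi/\lambda\to\infty$,
\[
x_{\mathrm{abs}}=3\lambda+\sqrt{\phi^2+\lambda^2}-O(\lambda^3/\phi^2).
\]
\end{theorem}

See Appendix \ref{app:sharp}. The examples used there have two weights equal to $\lambda$ and the rest close to $-\lambda$. A small instance refutes \cite[Conj.~2]{H}, which places all inflection points of $W_{jk}$ at or below $\lambda+\sqrt{\phi^2+\lambda^2}$. For $\alpha=1$ and $\vs=(1,1,-1)$ that number is $3$. The density of $Q_{\vs}+\psi+\psi'$ has second derivative $\frac1{48}e^{-y}(4y^3-18y^2+6y+3)$ for $y>0$, and this is negative at $y=\E Q_{\vs}+3=4$.

\subsection{Two-sided error}

\begin{theorem}\label{thm:two}
Let $\vr\preceq_\pm\vs$, and assume one of the following:
\begin{enumerate}
\item[(i)] $\alpha\ge2$ and the weights are nonnegative;
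\item[(ii)] $\alpha\ge3$;
\item[(iii)] $\var Q_{\vr}\ge11\|\vs\|_\infty^2$.
\end{enumerate}
Then $\Pr(|Z_{\vr}|\ge\varepsilon)\le\Pr(|Z_{\vs}|\ge\varepsilon)$ for every $\varepsilon>0$.
\end{theorem}

The proof, in Appendix \ref{app:two}, shows that $|W_{jk}+\sigma N|$ has a decreasing density, even though the mode of $W_{jk}$ may lie on either side of zero.

\subsubsection{Sharpness}

\begin{theorem}\label{thm:twosharp}
For each $\alpha<2$, the conclusion of Theorem \ref{thm:two} fails for some nonnegative $\vr\preceq\vs$. For $\alpha=2$ it fails for $\vr=(1,-\frac14,-\frac14)$ and $\vs=(1,0,-\frac12)$.
\end{theorem}
\begin{proof}
If $H$ is bounded, and smooth near $0$, then for centered $Y$
\begin{equation}\label{eq:taylor}
\E H(Y)=H(0)+\tfrac12H''(0)\,\E Y^2+O(\E|Y|^3).
\end{equation}
The $Gamma(\alpha,1)$ density $\gamma_\alpha$ satisfies $\gamma_\alpha''(\alpha)=(2-\alpha)\alpha^{-2}\gamma_\alpha(\alpha)$. So for $\alpha<2$ and small $\varepsilon$, the function $H(y)=\Pr(|G_1-\alpha+y|<\varepsilon)$ has $H''(0)>0$. By \eqref{eq:taylor}, the pair $(1,b,b)\preceq(1,2b,0)$ violates the conclusion for small $b>0$.

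For $\alpha=2$ and weights $(1,-b_1,-b_2)$ with $b_i\ge0$ and $b_1+b_2=\frac12$, the centered sum has a continuous density. Its value at $0$ is
\[
\E\gamma_2(1+b_1G_2+b_2G_3)=e^{-1}\Big(1+\sum_i\frac{2b_i}{1+b_i}\Big)\prod_i(1+b_i)^{-2}.
\]
This equals $\frac{2304}{3125}e^{-1}$ for $\vr$ and the larger number $\frac{20}{27}e^{-1}$ for $\vs$. The conclusion therefore fails for small $\varepsilon$.
\end{proof}

\section{Application to trace estimation}

Taking $\alpha=m/2$ maps $\arel(\mu)$ to $\qrel(m\mu/2)$ and $\aabs(\lambda,\phi)$ to $\qabs(2\lambda/m,\phi\sqrt{2/m})$. Theorems \ref{thm:rel} and \ref{thm:abs} then give the cutoffs $1-2/(m\mu)$, $1+4/(m\mu)$ and \eqref{eq:introabs}. Theorem \ref{thm:two} becomes the following.

\begin{corollary}\label{cor:two}
Let $\mat A,\mat B$ be symmetric with $\vlam_{\mat A}\preceq_\pm\vlam_{\mat B}$. Then \eqref{eq:introtwo} holds if $m\ge4$ and both matrices are positive semidefinite, or if $m\ge6$, or if $m\|\mat A\|_F^2\ge22\|\mat B\|_2^2$.
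\end{corollary}

The order condition holds when $\mat A$ and $\mat B-\mat A$ are positive semidefinite, and when $\mat A$ is a block diagonal part of $\mat B$. By the Courant--Fischer theorem it also holds when $\mat A=\mat C^T\mat B\mat C$ with $\|\mat C\|_2\le1$. For example, suppose one computes the trace exactly on a subspace chosen independently of the samples and estimates the rest, as in Hutch++ \cite{MMMW}. With $m\ge6$ Gaussian samples for the residual, the result is at least as reliable as $\tr_m^G(\mat B)$ at every tolerance, however poor the subspace is.

For the extremal matrices, the cutoffs of \cite[Conj.~3 and 4]{H} are valid for each tail separately.

\begin{theorem}\label{thm:ext}
Let $m\ge1$. The following hold for either choice of sign.
\begin{enumerate}
\item[(a)] If $\mat A\in\arel(\mu)$, $X\sim Gamma(\frac{m\mu}2,\frac{m\mu}2)$ and $\varepsilon\ge\frac2{m\mu}$, then
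\[
\Pr(\pm e_m(\mat A)\ge\varepsilon)\le\Pr(\pm e_m(\mat A_{\mathrm{rel}})\ge\varepsilon)\le\Pr(\pm(X-1)\ge\varepsilon).
\]
\item[(b)] If $\mat A\in\aabs(\lambda,\phi)$, $X\sim Gamma(\frac{m\phi^2}{2\lambda^2},\frac m{2\lambda})$ and $\varepsilon\ge\frac{2\lambda}m+\sqrt{\frac{2\phi^2}m+\frac{4\lambda^2}{m^2}}$, then
\[
\Pr(\pm e_m(\mat A)\ge\varepsilon)\le\Pr(e_m(\mat A_{\mathrm{abs}})\ge\varepsilon)\le\Pr(X-\E X\ge\varepsilon).
\]
\end{enumerate}
\end{theorem}

The gain over Theorems \ref{thm:rel} and \ref{thm:abs} comes from a choice of path: one can reach the extremal spectrum by always drawing on the smallest nonzero eigenvalue. See Appendix \ref{app:ext}.

\section{Conclusion}

The one-sided majorization theorems of \cite{H} now have explicit ranges of validity, which can be enlarged only by lower-order terms. For the two-sided error and $m\ge6$, majorization orders the estimators at all tolerances.

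Two questions remain. We have not decided whether \eqref{eq:introtwo} holds for all indefinite majorized pairs when $m=5$, the only sample size not settled by Theorems \ref{thm:two} and \ref{thm:twosharp}. Also, $x_{\mathrm{up}}$ and $x_{\mathrm{abs}}$ are determined here only up to the stated error terms.

\appendix
\section{Proofs}

\subsection{The shape lemma}\label{app:shape}

\begin{proof}[Proof of Lemma \ref{lem:shape}]
Let $f_s(x)=\E f(x-s\psi)$, so that $f_s+sf_s'=f$ by \eqref{eq:exp}. The characteristic function $\hat f$ of $V$ satisfies
\[
\hat f'(\xi)=-\xi\hat f(\xi)\sum_{i\ge0}\frac{v_i}{1-\mathrm{i}s_i\xi}.
\]
Inverting, and then differentiating twice, gives
\begin{equation}\label{eq:stein}
xf=-\sum_{i\ge0}v_if_{s_i}',\qquad f+xf'=-\sum_{i\ge0}v_if_{s_i}'',\qquad 2f'+xf''=-\sum_{i\ge0}v_if_{s_i}'''.
\end{equation}

\emph{Step 1: a nonnegative weight.} This step extends a sign argument used for modes in \cite[Lemma 6]{RS}. In part (c) write $x_1=c-t$ and $x_2=c+t$. Necessarily $M<x_1<x_+<x_2$, and $g:=-f'$ exceeds $p$ on $(x_1,x_2)$. In particular $0<\theta<1$. In the three parts define, respectively,
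\[
d(y)=f'(M+y),\qquad d(y)=-f''(x_++y),\qquad d(y)=g(x_2+y)-g(x_1+y).
\]
Each time $d(0)=0$ and $\int_{-\infty}^0d>0$; the integrals are $f(M)$, $-f'(x_+)$ and $\Delta$. We claim that $d\le0$ on $(0,\infty)$, and that on $(-\infty,0)$ the function $d$ changes sign at most once, from negative to positive.

The claim is immediate in (a) and (b), so consider (c). Let $y>0$. Either $x_1+y\le x_2$, and then $g(x_1+y)\ge p>g(x_2+y)$, or both points lie where $g$ decreases. So $d(y)<0$. Next let $y<0$ and $x_2+y\ge M$. If $x_1+y<M$, then $g(x_1+y)<0\le g(x_2+y)$. If $x_1+y\ge M$, then $g$ exceeds $g(x_1+y)$ on all of $(x_1+y,x_2]$. So $d(y)>0$. Finally let $x_2+y<M$. Then $d$ is negative while both points are left of $x_-$, increasing while they straddle $x_-$, and positive once both are right of $x_-$. This proves the claim.

Define $w(s)=-\E d'(-s\psi)$. By \eqref{eq:exp}, $\E d(-s\psi)=sw(s)$. Hence $w(s)\ge0$ for $s<0$. For $s>0$, if $d$ changes sign at $y_0<0$, then
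\[
s^2w(s)=\int_{-\infty}^0e^{y/s}d(y)\,dy\ge e^{y_0/s}\int_{-\infty}^0d(y)\,dy>0,
\]
and $w(s)>0$ trivially if there is no sign change. By continuity $w(0)\ge0$. Put $w_i=v_iw(s_i)$. In each part we show that $\sum_i w_i>0$, and we let $S=s_I$ with $\Pr(I=i)$ proportional to $w_i$.

\emph{Step 2: part (a).} At $M$ we have $f_s'=sw(s)$ and $f_s''=-w(s)$. The first two identities in \eqref{eq:stein} give $Mf(M)=-\sum s_iw_i$ and $f(M)=\sum w_i$.

\emph{Step 3: part (b).} At $x=x_+$, with $p=-f'(x)>0$, we have
\[
f_s'''=w(s),\qquad f_s''=-sw(s),\qquad f_s'=-p+s^2w(s).
\]
Read from right to left, the identities \eqref{eq:stein} give
\[
\sum w_i=2p,\qquad f(x)-xp=2p\,\E S,\qquad xf(x)=vp-2p\,\E S^2.
\]
Eliminating $f(x)$ yields $v=x^2+2x\E S+2\E S^2$.

\emph{Step 4: part (c).} Write $[F]=F(x_2)-F(x_1)$. Then
\[
[f_s'']=w(s),\qquad [f_s']=-sw(s),\qquad [f_s]=-\Delta+s^2w(s).
\]
Apply $[\,\cdot\,]$ to the second and first identities in \eqref{eq:stein}, and also integrate the first:
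\[
\sum w_i=(1+\theta)\Delta,\qquad [xf]=\sum s_iw_i,\qquad \int_{x_1}^{x_2}xf\,dx=v\Delta-\sum s_i^2w_i.
\]
The antiderivative $A(x)=(x^2+x_1x_2)/2$ of $x$ equals $cx$ at both endpoints. Integration by parts therefore gives $\int_{x_1}^{x_2}xf=c[xf]+\int_{x_1}^{x_2}Ag$, and so
\[
v\Delta=\sum(s_i^2+cs_i)w_i+\int_{x_1}^{x_2}Ag.
\]
Since $A(c+y)=c^2+cy-(t^2-y^2)/2$, this is \eqref{eq:chord}.

\emph{Step 5: the atom at zero.} In (a) and (b), $\Pr(S=0)$ is at most $\sigma^2\|f''\|_\infty/\max f$ and $\sigma^2\|f'''\|_\infty/(2\max g)$, respectively. Smoothing cannot raise a maximum, so the denominators do not decrease as $\sigma\downarrow0$. Let $\Phi$ be the characteristic function of the Gamma part of $V$. If $\sum_{s_i\neq0}a_i>2$, then $(1+|\xi|)|\Phi(\xi)|$ is integrable. Both numerators are bounded by
\[
\int\sigma^2\xi^2e^{-\sigma^2\xi^2/2}(1+|\xi|)|\Phi(\xi)|\,d\xi,
\]
which tends to $0$ by dominated convergence.
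\end{proof}

\subsection{One-sided majorization theorems}\label{app:one}

From now on $h$ is the density of $W_{jk}+\sigma N$. This variable equals $V+s_j+s_k$, where $V$ has the form \eqref{eq:V} with $a_j=a_k=\alpha+1$, all other $a_i=\alpha$, and
\begin{equation}\label{eq:v}
v=\var Q_{\vs}+s_j^2+s_k^2+\sigma^2.
\end{equation}
Integration by parts gives
\begin{equation}\label{eq:lim}
\E\chi''(W_{jk})=-\lim_{\sigma\to0}\int\chi'h',\qquad \E\chi'''(W_{jk})=\lim_{\sigma\to0}\int\chi'h''.
\end{equation}
To compare tail probabilities it suffices to compare $\Psi$ for test functions that approximate the indicator of the tail from inside, since $Z_{\vs}$ has no atom away from $0$.

\begin{proof}[Proof of Theorem \ref{thm:rel}]
Let $\lambda=1/\mu$. For any weights in $[0,\lambda]$, Lemma \ref{lem:shape}(a) puts the mode of $h$ at $s_j+s_k-\E S\in[-\lambda,2\lambda]$. Take $\chi$ nondecreasing with $\chi'$ supported in $(2\lambda,\infty)$, or nonincreasing with $\chi'$ supported in $(-\infty,-\lambda)$. In both cases $\E\chi''(W_{jk})\ge0$ by \eqref{eq:lim}. By Lemma \ref{lem:deriv}, the derivatives $\partial_i\Psi$ are ordered like the weights. Sort $\vr$ and $\vs$ decreasingly and move along the segment from $\vr$ to $\vs$. The derivative of $\Psi$ is $\sum_i(s_i-r_i)\partial_i\Psi$, which is nonnegative by Lemma \ref{lem:abel}.
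\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:abs}]
Consider any weight vector in $\qabs(\lambda,\phi)$. If $x_+\ge2\lambda$, then $s\mapsto(x_++s)^2+s^2$ increases on $[-\lambda,\lambda]$, so Lemma \ref{lem:shape}(b) and \eqref{eq:v} give
\[
(x_+-\lambda)^2+\lambda^2\le v\le\phi^2+2\lambda^2+\sigma^2.
\]
Thus $x_+\le\lambda+\sqrt{\phi^2+\lambda^2+\sigma^2}$, and this bound is trivial if $x_+<2\lambda$. Adding $s_j+s_k\le2\lambda$ shows that $h$ is convex beyond $3\lambda+\sqrt{\phi^2+\lambda^2+\sigma^2}$. Let $\chi$ be nondecreasing with $\chi'$ supported in $(3\lambda+\sqrt{\phi^2+\lambda^2},\infty)$. Then $\E\chi'''(W_{jk})\ge0$, so the numbers $D_i$ are ordered like the weights.

Sort each of $\vr^\pm,\vs^\pm$ decreasingly and pad them to a common length $n$. For $0\le\tau\le1$ put
\begin{gather*}
p_i=(1-\tau)(r_i^+)^2+\tau(s_i^+)^2,\qquad q_i=(1-\tau)(r_i^-)^2+\tau(s_i^-)^2,\\
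\vs(\tau)=(\sqrt{p_1},\dots,\sqrt{p_n},-\sqrt{q_n},\dots,-\sqrt{q_1}).
\end{gather*}
This vector is sorted and lies in $\qabs(\lambda,\phi)$. The constants $d_i=\frac{d}{d\tau}s_i(\tau)^2$ sum to zero. Their first $n$ partial sums are nonnegative because $(\vr^+)^2\preceq_w(\vs^+)^2$. Each later partial sum has the form $-\frac d{d\tau}(q_1+\dots+q_\ell)$, which is nonnegative because $(\vs^-)^2\preceq_w(\vr^-)^2$. By Lemmas \ref{lem:deriv} and \ref{lem:abel},
\[
\frac{d}{d\tau}\Psi(\vs(\tau))=\frac\alpha2\sum_i d_iD_i\ge0\qquad(0<\tau<1).
\]
This proves the result for positive $x$. For negative $x$, apply it to $-\vs\preceq_F-\vr$.
\end{proof}

\subsection{Two-sided majorization theorem}\label{app:two}

\begin{lemma}\label{lem:fold}
Let $s_js_k\ge0$. Suppose that (i) $\alpha\ge2$ and no two weights have opposite signs, or (ii) $\alpha\ge3$, or (iii) $\var Q_{\vs}\ge11\|\vs\|_\infty^2$. Then $h'(t)<h'(-t)$ for all $t>0$.
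\end{lemma}

\begin{proof}
The inequality holds for large $t$, so it suffices to rule out $h'(t)=h'(-t)$. Suppose equality holds for some $t>0$. The common value is nonzero, because $h'$ has only one zero. The hypotheses are invariant under $\vs\mapsto-\vs$, so we may take this value to be negative. Then Lemma \ref{lem:shape}(c) applies with $c=-(s_j+s_k)$. We show that the right side of \eqref{eq:chord} is too small.

\emph{General estimates.} Let $P=\max(0,s_1,\dots,s_n)$, and let $L=\max_{i\ne j,k}|s_i|$, with $L=0$ if there is no such index. Since $c-t>M\ge-P$ by Lemma \ref{lem:shape}(a),
\begin{equation}\label{eq:t}
t<c+P.
\end{equation}
Also $P\le L$. Indeed, if $c>0$ then $s_j,s_k\le0$, while if $c\le0$ then $P>|c|\ge\max(s_j,s_k)$ by \eqref{eq:t}. From \eqref{eq:v} and $s_j^2+s_k^2\ge c^2/2$,
\begin{equation}\label{eq:vlow}
v>2L^2+\tfrac32c^2\ \text{ under (i)},\qquad v>3L^2+2c^2\ \text{ under (ii)}.
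\end{equation}
For $i\in\{j,k\}$ we have $s_i^2+cs_i=-s_js_k\le0$, and hence
\begin{equation}\label{eq:ES}
\E[S^2+cS]\le L^2+|c|L.
\end{equation}
The function $\kappa(y)=|f'(c+y)|-p$ is nonnegative on $[-t,t]$, with integral $(1-\theta)\Delta$ there. Therefore
\begin{equation}\label{eq:R}
\Delta R\le c\int_{-t}^ty\kappa(y)\,dy-\tfrac23pt^3,\qquad\text{and in particular}\quad R\le(1-\theta)|c|t.
\end{equation}

\emph{Hypothesis (iii).} With $\lambda=\|\vs\|_\infty$ we have $|c|\le2\lambda$ and $t\le3\lambda$. So \eqref{eq:chord} gives
\[
\var Q_{\vs}+\tfrac12c^2<v\le c^2+3(1+\theta)\lambda^2+6(1-\theta)\lambda^2\le c^2+9\lambda^2.
\]
Thus $\var Q_{\vs}<11\lambda^2$, a contradiction.

\emph{Hypothesis (i) or (ii), with $c\le0$.} By \eqref{eq:t}, $0<t<L-|c|$, so $R\le(1-\theta)L(L-|c|)$. Under (i), $P>0$ forces all weights into $[0,L]$, and so $\E[S^2+cS]\le L(L-|c|)$. Then \eqref{eq:chord} gives
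\[
v\le c^2+2L(L-|c|)\le2L^2.
\]
Under (ii), using \eqref{eq:ES} instead gives $v\le c^2+2(L^2+|c|L)\le3L^2+2c^2$. Both contradict \eqref{eq:vlow}.

\emph{Hypothesis (i) or (ii), with $c>0$.} Here we need a better bound on $R$. Let $x_2=c+t$ and $u=p/f(x_2)>0$. We first show that
\begin{equation}\label{eq:u}
uc<4\qquad\text{and}\qquad ut<4.
\end{equation}
If $P>0$, then $f+Pf'$ is a translate of a density of the form \eqref{eq:V}, with one shape lowered by $1$. It is therefore positive, and so $uP<1$.

The density proportional to $e^{ux}f(x)$ is thus a translate of one of the form \eqref{eq:V}. Its weights are $s_i/(1-us_i)$, its mean is $\sum_{i\ge0}uv_i/(1-us_i)$, and its derivative vanishes at $x_2$. Lemma \ref{lem:shape}(a), applied to this density, gives
\[
x_2\ge\sum_{i\ge0}\frac{uv_i}{1-us_i}-\frac{P}{1-uP}\ge(\alpha+1)\frac{uc^2}{2+uc}-P+(\alpha-1)uP^2.
\]
In the second step we kept only the terms $j$, $k$ and, if $P>0$, one term of weight $P$. For the first two we used the convexity of $b\mapsto b^2/(1+ub)$ on $[0,\infty)$ and $|s_j|+|s_k|=c$. For the last we used
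\[
\frac{\alpha uP^2-P}{1-uP}=-P+\frac{(\alpha-1)uP^2}{1-uP}.
\]
Now $x_2<2c+P$ by \eqref{eq:t}. With $z=uc$ and $\zeta=uP$, we obtain
\[
(\alpha+1)\frac{z^2}{2+z}<2z+2\zeta-(\alpha-1)\zeta^2,\qquad ut<z+\zeta.
\]
Under (i), all weights are nonpositive, so $\zeta=0$ and $3z<2(2+z)$. That is, $z<4$. Under (ii), we get $2z(z-2)/(2+z)<2\zeta-2\zeta^2\le\frac12$, so $z<3$, while $\zeta<1$. This proves \eqref{eq:u}.

All shapes are at least $1$, so $f$ is log-concave. For $c-t\le x\le x_2$ this gives $|f'(x)|\le uf(x)\le pe^{u(x_2-x)}$. Hence $\kappa(y)\le pu(t-y)e^{ut/2}$ on $[t/2,t]$, and
\begin{align*}
c\int_{-t}^t\Big(y-\frac t2\Big)\kappa(y)\,dy&\le cpu\,e^{ut/2}\int_{t/2}^t\Big(y-\frac t2\Big)(t-y)\,dy\\
&=\frac{uc\,e^{ut/2}}{48}\,pt^3\le\frac{4e^2}{48}\,pt^3<\frac23pt^3.
\end{align*}
Together with \eqref{eq:R} and \eqref{eq:t}, this yields
\[
R\le\tfrac12(1-\theta)ct\le\tfrac12(1-\theta)c(c+P).
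\]
Under (i), $P=0$ and $S\le0$, so \eqref{eq:ES} improves to $\E[S^2+cS]\le L^2$. Then \eqref{eq:chord} gives $v\le2L^2+\frac32c^2$. Under (ii), it gives
\[
v\le c^2+(1+\theta)(L^2+cL)+\tfrac12(1-\theta)(c^2+cL).
\]
The right side is affine in $\theta$. Its values at $\theta=1$ and $\theta=0$ are $c^2+2cL+2L^2$ and $\frac32c^2+\frac32cL+L^2$, and each is at most $3L^2+2c^2$. In both cases we contradict \eqref{eq:vlow}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Let $\chi$ be an even test function that is nondecreasing on $[0,\infty)$. Whenever Lemma \ref{lem:fold} applies, \eqref{eq:lim} gives
\[
\E\chi''(W_{jk})=\lim_{\sigma\to0}\int_0^\infty\chi'(t)\big(h'(-t)-h'(t)\big)\,dt\ge0.
\]
Sort each of $\vr^\pm,\vs^\pm$ decreasingly, and pad them to a common length so that each ends in a zero. Move along the segment from $(\vr^+,-\vr^-)$ to $(\vs^+,-\vs^-)$. Every point of the segment lies between $\vr$ and $\vs$ in the order $\preceq_\pm$. Its variance is thus at least $\var Q_{\vr}$, and its weights are at most $\|\vs\|_\infty$ in modulus. So Lemma \ref{lem:fold} applies all along the segment, to any two indices in the same block.

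By Lemma \ref{lem:deriv}, the numbers $\partial_i\Psi$ decrease along the first block and end in $0$. The same is true of $-\partial_i\Psi$ along the second block. Lemma \ref{lem:abel}, applied to each block, shows that $\Psi$ is nondecreasing on the segment. Now let $\chi$ approach the indicator of $\{|x|>\varepsilon\}$.
\end{proof}

\subsection{Sharpness of the cutoffs}\label{app:sharp}

\begin{proof}[Proof of Theorems \ref{thm:relsharp} and \ref{thm:abssharp}]
Rescale so that the weights are capped at $1$. In the relative case the constraint is then $\alpha\sum s_i=\mu$. In view of Theorems \ref{thm:rel} and \ref{thm:abs}, we only need to exhibit failures of the comparisons.

\emph{The lower cutoff.} Let $\ell=\lceil\mu/\alpha\rceil-1$ and $a=\ell\alpha$, so that $1<a<\mu\le a+\alpha$. Let $\vs^{(n)}$ consist of $\ell$ ones and $n$ copies of $(\mu-a)/(n\alpha)$. The latter contribute a centered variable with variance $C/n$, where $C=(\mu-a)^2/\alpha$, and third absolute moment $O(n^{-3/2})$. For fixed $x>-1$, \eqref{eq:taylor} gives
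\[
\Pr(Z_{\vs^{(n)}}\le x)=\int_0^{a+x}\gamma_a+\frac{C}{2n}\gamma_a'(a+x)+O(n^{-3/2}).
\]
Since $\gamma_a'(a+x)<0$, the pair $\vs^{(2n)}\preceq\vs^{(n)}$ violates the lower-tail comparison at $x$ for large $n$.

\emph{The upper cutoffs.} Take $\vs=(1,1,b,\dots,b)$ with $n$ copies of $b$. In the relative and absolute cases choose, respectively,
\[
n=\lceil\mu^{3/2}\rceil,\quad b=\frac{\mu-2\alpha}{n\alpha};\qquad\quad n=\Big\lfloor\frac{\phi^2}\alpha\Big\rfloor-1,\quad b=-\sqrt{\frac{\phi^2-2\alpha}{n\alpha}}.
\]
For large $\mu$ or $\phi$, the vector $\vs$ lies in the family and $|b|<1$. Let $f$ be the density of $W_{12}-2$, now with $\sigma=0$. In the first case $b\asymp\mu^{-1/2}$ and $v\asymp\mu^{1/2}$. In the second, $b=-1+O(\phi^{-2})$ and $v=\phi^2+2$.

Since $\log(1+s^2y)\ge s^2\log(1+y)$ for $|s|\le1$ and $y\ge0$, we have for $v\ge5$
\[
|\hat f(\xi/\sqrt v)|\le(1+\xi^2/v)^{-v/2}\le(1+\xi^2/5)^{-5/2}.
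\]
So $f\in C^3$ and \eqref{eq:stein} remains valid. Let $\omega$ be the standard normal density. The central limit theorem, Fourier inversion and dominated convergence give
\begin{equation}\label{eq:llt}
v^{(q+1)/2}f_s^{(q)}(y\sqrt v)\to\omega^{(q)}(y),\qquad q=0,1,2,3,
\end{equation}
uniformly in $y\in\mathbb R$ and $|s|\le1$.

In the relative case, let $x_*=\sup\{x\le\sqrt v:f'(x)>0\}$. By \eqref{eq:llt}, $x_*=o(\sqrt v)$ and $f'(x_*)=0$. The algebra in Step 2 of Appendix \ref{app:shape} gives $x_*=-\E S$, where index $i$ has probability
\[
-v_if_{s_i}''(x_*)/f(x_*)=(1+o(1))\,v_i/v.
\]
Hence $x_*=O(v^{-1}+b)=O(\mu^{-1/2})$.

In the absolute case, let $x_*=\sup\{x\le2\sqrt v:f''(x)<0\}$. Then $x_*\sim\sqrt v$ and $f''(x_*)=0$. The algebra in Step 3 gives $v=\E[(x_*+S)^2+S^2]$, where index $i$ has probability
\[
-v_if_{s_i}'''(x_*)/(2f'(x_*))=(1+o(1))\,v_i/v.
\]
Thus $\Pr(S=1)=O(\phi^{-2})$, and
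\[
x_*=-\E S+\sqrt{v-2\E S^2+(\E S)^2}=1+\sqrt{\phi^2+1}+O(\phi^{-2}).
\]

It remains to show that the comparison fails arbitrarily close to $x_*+2$. There are open intervals $J$ arbitrarily close to this point on which the density of $W_{12}$ has positive first derivative (respectively, negative second derivative). Take a test function rising from $0$ to $1$ with $\chi'\ge0$ supported in $J$. Then $\E\chi''(W_{12})<0$ (respectively, $\E\chi'''(W_{12})<0$), and by continuity the same holds for all weight vectors near $\vs$.

Choose a nearby $\vr=(1-\delta,1-\delta,b',\dots,b')$ in the family, with $\delta>0$. Spread its first two entries slightly, preserving their sum (respectively, their sum of squares). This gives a vector $\vr'$ in the family that dominates $\vr$ in the relevant order, yet $\Psi(\vr')<\Psi(\vr)$ by Lemma \ref{lem:deriv}. Since $\Psi(\vr)=\int\chi'(x)\Pr(Z_{\vr}>x)\,dx$, the upper-tail comparison fails somewhere in $J$.
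\end{proof}

\subsection{The extremal matrices}\label{app:ext}

\begin{proof}[Proof of Theorem \ref{thm:ext}]
We work in $\qrel(\mu)$, with $\lambda=1/\mu$, or in $\qabs(\lambda,\phi)$. In these units the claimed cutoffs for $Z_{\vs}$ are $\lambda$ and $\lambda+\sqrt{\phi^2+\lambda^2}$. For the first inequalities it is enough to treat upper tails. The lower tail in (a) is covered by Theorem \ref{thm:rel}, and in (b) we can replace $\mat A$ by $-\mat A$.

Suppose that $s_j>0$ and that $s_k$ is the smallest nonzero weight, in the signed sense. Then $a_j+a_k>2$, so in Lemma \ref{lem:shape}(a) and (b) we have $\Pr(S\ge s_k)\to1$ as $\sigma\to0$. In the relative case, the mode of $h$ is therefore
\[
s_j+s_k-\E S\le s_j+o(1)\le\lambda+o(1).
\]
In the absolute case, let $y=x_++s_j+s_k$ be the upper inflection point of $h$. If $y\ge2\lambda$, then $s\mapsto(x_++s)^2+s^2$ increases for $s\ge s_k$, because its derivative at $s_k$ is $2(y-s_j+s_k)\ge0$. So
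\[
(1-o(1))\big((y-s_j)^2+s_k^2\big)\le v=\phi^2+s_j^2+s_k^2+\sigma^2.
\]
Hence $y\le\lambda+\sqrt{\phi^2+\lambda^2}+o(1)$, which is also true if $y<2\lambda$.

Let $\chi$ be nondecreasing with $\chi'$ supported strictly beyond the claimed cutoff. By \eqref{eq:lim} and Lemma \ref{lem:deriv}, $\Psi$ does not decrease when mass passes from a smallest nonzero weight to a positive weight. Here mass means $s_i$ in the relative case and $s_i^2$ in the absolute case.

Such transfers lead to the extremal vector in finitely many stages. While there are negative weights, raise all those tied for the minimum together, and give the released mass to a nonnegative coordinate below $\lambda$, appending zeros when needed. Afterwards, while two weights lie in $(0,\lambda)$, transfer mass from the smallest to another one until one of them reaches $0$ or $\lambda$. This proves the first inequalities in (a) and (b).

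For the second inequalities we use infinite division, as in \cite{H}. Repeating each weight $T$ times and replacing $\alpha$ by $\alpha/T$ changes neither the distribution nor the cutoffs. We may thus compare with the extremal vector for shape $\alpha/T$. Its entries equal to $\lambda$ have total shape tending to $\mu$ (respectively, $\phi^2/\lambda^2$), and its one remaining entry contributes variance at most $\alpha\lambda^2/T$. Letting $T\to\infty$ gives the stated Gamma laws.
\end{proof}

\end{document}
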